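\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pe}{\mathsf{p}}
\newcommand{\ploc}{\mathsf{p}_{\mathrm{loc}}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\err}{\diamondsuit}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Fisher and Wilks expansions for neural networks\\ of any depth and width}
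\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spokoiny derived a finite sample Fisher expansion for a network with one hidden layer fitted to presmoothed data. Its remainder is of order $q/\sqrt N$, where $N$ is an effective sample size and $q$ is the noise energy left after presmoothing. The value $q$ is at least the effective dimension $\pe$, and it is of order $n$ for raw data. This paper treats penalized least squares on raw data, for feedforward networks of any depth and width with analytic activations. Under a nondegeneracy condition on the Fisher information, we prove Fisher and Wilks expansions with remainders of order $\err$ and $\err+\err^2$, where $\err^2\lesssim\pe(1+\ploc)/N$. The local dimension $\ploc$ never exceeds $\pe$ and is bounded for balanced designs. In that case both remainders vanish for $\pe\ll N$, in place of $\pe^2\ll N$ and $\pe^3\ll N$. The number $P$ of weights enters only through the condition $\log P\lesssim N$. Examples show that the rate $\sqrt{\pe/N}$ and the conditions on $\pe$ and $P$ are sharp in order. Under weight decay and quadratic growth of the population risk, the expansions hold for the global maximizer.
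\end{abstract}

\noindent\emph{AMS 2010 Subject Classification:} Primary 62F10, 62J02. Secondary 62E17, 62M45.

\tableofcontents

\section{Introduction}

Training a deep neural network (DNN) with the squared loss is a nonlinear regression problem. Inference for such problems rests on two approximations: the estimation error is nearly linear in the score (Fisher), and the excess of the log-likelihood is nearly quadratic in it (Wilks). For a network of fixed size this theory is classical \cite{White}. The question is when it survives for networks with many more weights than observations.

We observe independent $Y_i=\E Y_i+\varepsilon_i$, $i\le n$, and fit known functions $m_i(\theta)$, $\theta\in\R^P$, by maximizing
\begin{equation}\label{L}
L(\theta)=-\frac12\sum_{i=1}^n\{Y_i-m_i(\theta)\}^2-\frac12\|G(\theta-\theta_0)\|^2 .
\end{equation}
The model may be misspecified, and $G=0$ is allowed. The function $L$ is not concave, and its stochastic part $\zeta=L-\E L$ is not linear in $\theta$.

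General results control the Hessian of $\zeta$ by covering arguments. They need $n\gtrsim P\log P$ \cite{MBM}, or an effective dimension computed from a matrix which also dominates the fluctuations of the Hessian \cite{Sp17}. Nearly dimension-free bounds are known for a single neuron \cite{FSS}. Generalization bounds for \eqref{L} in terms of an effective dimension are given in \cite{Kharel}.

The closest work is Spokoiny \cite{Sp}. It makes $\zeta$ linear by adding the presmoothed response to the list of parameters, a device called calming. For nonlinear regression, Theorems 4.1 and 4.2 there give the Fisher remainder $\|\mathcal S\varepsilon\|^2/\sqrt N$ and the Wilks remainder $\|\mathcal S\varepsilon\|^3/\sqrt N$, where $\mathcal S$ is the smoothing operator. Theorem 4.4 there gives the Fisher expansion for one hidden softplus layer. For several layers, only a bound on the information matrix is stated. The price of calming is that $q=\E\|\mathcal S\varepsilon\|^2$ replaces the effective dimension $\pe$. Even if $\mathcal S$ can be chosen with $q\asymp\pe$, the two remainders vanish only for $\pe^2\ll N$ and $\pe^3\ll N$. For a linear $\zeta$, the later paper \cite{SpSLS} reaches $\pe^{3/2}\ll N$ by adding a correction term to the expansion.

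We keep $\zeta$ nonlinear and bound its nonlinear part directly. The key fact is that every Taylor coefficient of a network is a sum of tensors which have a bounded operator norm when read as matrices.

\subsection*{This paper's contributions}

\smallskip\noindent\textbf{Finite sample expansions.}
Let $\theta^*$ maximize $\E L$, let $\F=-\nabla^2\E L(\theta^*)$, and let $\xi=\F^{-1/2}\nabla\zeta(\theta^*)$. Suppose that $\pe+\log P$ is at most a small multiple of $N$. Outside a set of probability $2e^{-cN}$, the penalized maximum likelihood estimator (pMLE) $\tilde\theta$ satisfies
\begin{align*}
&\textbf{Concentration:}&\|\F^{1/2}(\tilde\theta-\theta^*)\|&\le2\|\xi\|,\\
&\textbf{Fisher expansion:}&\|\F^{1/2}(\tilde\theta-\theta^*)-\xi\|&\lesssim\err&&\text{in quadratic mean},\\
&\textbf{Wilks expansion:}&\bigl|2L(\tilde\theta)-2L(\theta^*)-\|\xi\|^2\bigr|&\lesssim\err+\err^2&&\text{in mean}.
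\end{align*}
Here $\err^2\lesssim\pe(1+\ploc)/N$, and $\ploc\le\pe$ is the effective dimension seen by one observation.

\smallskip\noindent\textbf{Critical parameter dimension.}
Both remainders vanish if $\pe+\pe^2\ll N$. If $\ploc$ is bounded, $\pe\ll N$ suffices. Proposition~\ref{Psharp} shows that the rate and this condition are then exact. The number of weights may be exponential in $N$. Proposition~\ref{Pwidth} shows that concentration can fail when $\log P$ is a larger multiple of $N$, even with $\pe=0$.

\smallskip\noindent\textbf{Any depth, no presmoothing.}
Our main result, Theorem~\ref{TDNN}, establishes these expansions for every feedforward architecture, including skip connections and shared weights. The depth enters the constants only through the norm of a Jacobian at $\theta^*$. Theorem~\ref{Tglobal} removes the warm start for networks trained with weight decay.

\smallskip\noindent\textbf{Scope.}
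Our assumptions and those of \cite{Sp} are not nested. We need independent sub-Gaussian errors, while \cite{Sp} needs only a deviation bound for $\|\mathcal S\varepsilon\|$. We study the network itself and not its calmed relaxation; see Remark~\ref{Rsource}. Nondegeneracy of $\F$ is a condition, for which Lemma~\ref{LF} and Theorem~\ref{Tglobal} give criteria. As in \cite[Theorem 4.4]{Sp}, $N$ is an inverse leverage, the target is the penalized population maximizer, and the exact ReLU is not covered.

\smallskip\noindent\textbf{Related tools.}
Power series of the activation were used for generalization bounds in \cite{DG,VSS}. In particular, \cite{DG} bounds the sample complexity of deep softplus networks up to logarithmic factors. Matrix concentration was applied to the quadratic Taylor term of a shallow network in \cite{BaiLee}, and Jacobians between layers serve as a complexity measure in \cite{WeiMa}. Lemma~\ref{Lloo} is a version of the second moment argument of stability theory \cite{BE}.

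\subsection*{Organization of the paper}
Section~\ref{Sgen} states the expansions for a class of nonlinear regression models. Section~\ref{SDNN} applies them to deep networks and shows that they are sharp. Appendix~\ref{Aseries} studies the Taylor series of a network. The remaining proofs are in Appendix~\ref{Aproofs}.

\section{Properties of the pMLE $\tilde\theta$ in nonlinear regression}\label{Sgen}

Let $\theta^*$ be a local maximizer of $\E L$ with $\F=-\nabla^2\E L(\theta^*)>0$. Put
\[
r_i=\E Y_i-m_i(\theta^*),\qquad \gamma_i=\F^{-1/2}\nabla m_i(\theta^*),\qquad \xi=\F^{-1/2}\nabla\zeta(\theta^*)=\sum_i\varepsilon_i\gamma_i .
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or a multilinear form.

\subsection{Basic conditions}

For a homogeneous polynomial $f$ of degree $k\ge2$ on a Euclidean space $\mathcal E$, define its \emph{split norm}
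\begin{equation}\label{split}
[f]=\min\Bigl\{\sum_{j=1}^{k-1}\|\Phi_j\|\colon\ f(v)\equiv\sum_{j=1}^{k-1}\ip{v^{\otimes j}}{\Phi_jv^{\otimes(k-j)}}\Bigr\},
\end{equation}
where $\Phi_j\colon\mathcal E^{\otimes(k-j)}\to\mathcal E^{\otimes j}$ are linear maps. Clearly $|f(v)|\le[f]\,\|v\|^k$. The conditions involve one constant $K\ge1$.

\begin{description}
\item[$(\varepsilon)$] \emph{The errors are independent and $\E e^{t\varepsilon_i}\le e^{t^2\nu_i^2/2}$ for all real $t$, where $0<\nu_i\le K$. Also $|r_i|\le K$.}
\item[$(m)$] \emph{There are linear maps $A_i\colon\R^P\to\mathcal E$ and homogeneous polynomials $\varphi_{i,k}$ of degree $k$ with $|\varphi_{i,1}(v)|\le K\|v\|$ and $[\varphi_{i,k}]\le K^k$ for $k\ge2$, such that}
\[
m_i(\theta^*+u)-m_i(\theta^*)=\sum_{k\ge1}\varphi_{i,k}(A_iu)\qquad\text{if }\|A_iu\|\le1/(2K).
\]
\item[$(\F)$] $\sum_iA_i^\top A_i\le K^2\F$.
\end{description}

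For a single neuron $m_i(\theta)=\sigma(X_i^\top\theta)$, one takes $A_i=X_i^\top$. The \emph{effective sample size} is any number $N$ such that
\[
A_i^\top A_i\le\F/N,\qquad i\le n .
\]
With $\bar A_i=A_i\F^{-1/2}$ and $\Sigma=\sum_i\nu_i^2\gamma_i\gamma_i^\top\ge\Var(\xi)$, define
\begin{equation}\label{dims}
\pe=\tr\Sigma,\qquad v_i=\tr(\bar A_i\Sigma\bar A_i^\top),\qquad\ploc=N\max_iv_i,\qquad\err^2=\frac{\pe}{N}+\sum_iv_i^2 .
\end{equation}
For Gaussian errors with variances $\nu_i^2$, the value $\pe=\tr\{\F^{-1}\Var\nabla\zeta(\theta^*)\}$ is the usual \emph{effective dimension}. Since $\gamma_i=\bar A_i^\top b_i$ with $\|b_i\|\le K$, the conditions imply
\begin{equation}\label{basic}
\|\gamma_i\|\le K/\sqrt N,\qquad\|\Sigma\|\le K^6,\qquad\pe\le K^4n/N,\qquad\sum_iv_i\le K^2\pe .
\end{equation}
Unless stated otherwise, $C$, $c_0$, $c_1$ are positive constants depending only on $K$, and $C$ may change from line to line. The values $C$, $1/c_0$, $1/c_1$ are bounded by a fixed polynomial in $K$.

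\subsection{Concentration. Fisher and Wilks expansions}

Let $\tilde\theta$ maximize $L$ over
\[
\Theta^\circ=\bigl\{\theta\colon\|\F^{1/2}(\theta-\theta^*)\|\le c_0\sqrt N\bigr\}.
\]
The radius has the same order as the largest one allowed by the warm start condition in \cite[Theorem 4.1]{Sp}. For $\xx>0$, put $\ell^2=\log(4P)+\xx$ and $z=\sqrt\pe+K^3\sqrt{2\xx}$.

\begin{theorem}\label{Tconc}
Assume $(\varepsilon)$, $(m)$, $(\F)$, and
\begin{equation}\label{crit}
\pe+\log(4P)+\xx\le c_1N .
\end{equation}
On a set $\Omega(\xx)$ of probability at least $1-2e^{-\xx}$, it holds $\F/2\le-\nabla^2L\le3\F/2$ on $\Theta^\circ$, the point $\tilde\theta$ is the unique stationary point of $L$ in $\Theta^\circ$, and
\begin{align*}
\|\F^{1/2}(\tilde\theta-\theta^*)\|&\le2\|\xi\|\le2z,\\
\|\F^{1/2}(\tilde\theta-\theta^*)-\xi\|&\le CN^{-1/2}(\|\xi\|+\ell)\,\|\xi\|,\\
\bigl|2L(\tilde\theta)-2L(\theta^*)-\|\xi\|^2\bigr|&\le CN^{-1/2}(\|\xi\|+\ell)\,\|\xi\|^2 .
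\end{align*}
\end{theorem}

On $\Omega(\xx)$, any warm start set between $\{\|\F^{1/2}(\theta-\theta^*)\|\le2z\}$ and $\Theta^\circ$ therefore gives the same estimator. These bounds treat $\xi$ as a worst-case direction. Its randomness removes the logarithm and reduces the power of $\pe$.

\begin{theorem}\label{Tmain}
Under the conditions of Theorem~\ref{Tconc},
\begin{align}
\E\bigl\{\|\F^{1/2}(\tilde\theta-\theta^*)-\xi\|^2\,\Ind_{\Omega(\xx)}\bigr\}&\le C\err^2,\label{fisher}\\
\E\bigl\{\bigl|2L(\tilde\theta)-2L(\theta^*)-\|\xi\|^2\bigr|\,\Ind_{\Omega(\xx)}\bigr\}&\le C(\err+\err^2).\label{wilks}
\end{align}
\end{theorem}

The right-hand sides involve neither $P$ nor $\xx$, so one can take $\xx\asymp N$. The proofs are given in Appendix~\ref{Aproofs}.

\subsection{Risk bounds and normal approximation}

\begin{corollary}\label{Crisk}
Assume the conditions of Theorem~\ref{Tconc}. For a linear map $Q$, put $R_Q=\E\{\|Q\F^{-1/2}\xi\|^2\Ind_{\Omega(\xx)}\}$ and $\alpha_Q=C\|Q\F^{-1/2}\|\err/\sqrt{R_Q}$. If $\alpha_Q<1$, then
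\[
(1-\alpha_Q)^2R_Q\le\E\bigl\{\|Q(\tilde\theta-\theta^*)\|^2\Ind_{\Omega(\xx)}\bigr\}\le(1+\alpha_Q)^2R_Q .
\]
If $w$ is a unit vector with $s_w^2=\Var\ip w\xi\ge K^{-2}$, then the Kolmogorov distance between the law of $\ip w{\F^{1/2}(\tilde\theta-\theta^*)}/s_w$ and $\mathcal N(0,1)$ is at most $C\err^{2/3}+2e^{-\xx}$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{fisher} and Minkowski's inequality. For the second, we may assume $\err\le1$. By \eqref{basic} and $\pe\ge K^{-2}$, we have $\sum_i\E|\varepsilon_i\ip w{\gamma_i}|^3\le C/\sqrt N\le C\err$. Apply the Berry--Esseen theorem to $\ip w\xi$, and Markov's inequality at the level $\err^{2/3}$ to the remainder in \eqref{fisher}.
\end{proof}

\subsection{Effective, local, and critical dimension}

\begin{lemma}\label{Lloc}
It holds $\err^2\le\pe(1+K^2\ploc)/N$, and
\[
\ploc\le\pe,\qquad\ploc\le K^6\max_i\operatorname{rank}A_i .
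\]
If the design is balanced in the sense that $\max_iv_i\le C_0n^{-1}\sum_iv_i$, then $\ploc\le C_0K^6$.
\end{lemma}

\begin{proof}
Use $\sum_iv_i^2\le K^2\pe\max_iv_i$ and $v_i\le\|\bar A_i\|^2\min\{\tr\Sigma,\|\Sigma\|\operatorname{rank}A_i\}$. In the balanced case, $\ploc\le C_0K^2\pe N/n\le C_0K^6$ by \eqref{basic}.
\end{proof}

For bounded $\ploc$, inference on a low-dimensional target thus needs only $\pe\ll N$, which is essentially the condition for concentration. If $N\asymp n/\pe$, this reads $\pe^2\ll n$, the known barrier for estimators without bias correction \cite{Portnoy,Lin}. In the same case the remainders $\pe/\sqrt N$ and $\pe^{3/2}/\sqrt N$ need $\pe^3\ll n$ and $\pe^4\ll n$.

\section{Deep neural networks}\label{SDNN}

\subsection{Regression with a multilayer DNN}

Number all $M$ neurons so that each one receives signals only from earlier ones, and the last one is the output. For a fixed input $X_i\in\R^d$, the pre-activations $h_i\in\R^M$, the activations $a_i\in\R^M$, and the output are defined by
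\begin{equation}\label{net}
h_i=UX_i+Wa_i,\qquad a_i=\sigma(h_i),\qquad m_i(\theta)=h_{i,M}.
\end{equation}
Here $U$ is an $M\times d$ matrix, $W$ is a strictly lower triangular $M\times M$ matrix, and $\sigma(h)=(\sigma_j(h_j))_{j\le M}$ with $\sigma_M\equiv0$. Biases correspond to a constant input coordinate.

The parameter $\theta=(U,W)$ ranges over an affine subspace of dimension $P$, equipped with the Frobenius norm. This subspace encodes the layers, skip connections, and shared or frozen weights. We assume the following.

\begin{description}
\item[$(\sigma)$] \emph{For some $\alpha\ge1$, it holds $|\sigma_j^{(k)}(t)|\le k!\,\alpha^{k-1}$ for all $j$, all $k\ge1$, and all real $t$.}
\end{description}

The logistic function is bounded by $1$ on the strip $|\operatorname{Im}t|\le\pi/2$. By Cauchy's estimates, $(\sigma)$ holds for it and for the softplus $\alpha^{-1}\log(1+e^{\alpha t})$ used in \cite{Sp}. It also holds for the identity and the sine with $\alpha=1$, and for $\tanh$ with $\alpha=2$.

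\subsection{Smoothness conditions and Fisher information}

Stars denote values at $\theta^*$. For a direction $u=(\dot U,\dot W)$, define
\begin{equation}\label{Ai}
A_iu=(\dot UX_i+\dot Wa_i^*,\ \dot W)\in\mathcal E=\R^M\times\R^{M\times M}.
\end{equation}
With $\Gamma_i=\operatorname{diag}\sigma'(h_i^*)$, put
\[
J_i=(I-W^*\Gamma_i)^{-1},\qquad B=\max_i\max\{\|J_i\|,\|J_iW^*\|\}\ge1 .
\]
The matrices $J_i$ and $J_iW^*$ describe how a small change of a pre-activation or of an activation propagates through the network. For one hidden layer with output weights $\beta$, it holds $B\le1+\|\beta^*\|$.

\begin{proposition}\label{Pseries}
Under $(\sigma)$, the network \eqref{net} satisfies $(m)$ with the maps \eqref{Ai} and any $K\ge K_1=12\alpha B^2$. This holds at an arbitrary point in place of $\theta^*$, with $A_i$ and $B$ evaluated there.
\end{proposition}

The proof is given in Appendix~\ref{Aseries}. The next lemma checks $(\F)$. Its second part is an analog of \cite[Lemma 4.6]{Sp}. Put $\bar r=\max_i|r_i|$ and $\F_0=\sum_i\nabla m_i(\theta^*)\nabla m_i(\theta^*)^\top$.

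\begin{lemma}\label{LF}
Assume $(\sigma)$.

(i) If $\F_0+G^\top G\ge\lambda\sum_iA_i^\top A_i$ with $\lambda>0$ and $\lambda\ge4K_1^2\bar r$, then $\sum_iA_i^\top A_i\le2\F/\lambda$.

(ii) For one hidden layer, let $\|\beta^*\|\le b_0$ and $\|Gu\|^2\ge\lambda(\sum_i\|\dot UX_i\|^2+n\|\dot\beta\|^2)$ with $\lambda\ge1+\bar r(2\alpha b_0+1)$. Then $\sum_iA_i^\top A_i\le(2+2b_0^2)\F$.
\end{lemma}

\begin{proof}
We have $\F=\F_0+G^\top G-\sum_ir_i\nabla^2m_i(\theta^*)$. Proposition~\ref{Pseries} gives $|u^\top\nabla^2m_iu|\le2K_1^2\|A_iu\|^2$, and (i) follows.

In case (ii), put $S=\sum_i\|\dot UX_i\|^2+n\|\dot\beta\|^2$. Differentiation gives $|u^\top\nabla^2m_iu|\le2\alpha b_0\|\dot UX_i\|^2+2\|\dot\beta\|\|\dot UX_i\|$. Hence $u^\top\F u\ge u^\top\F_0u+S$. Also $|\ip{\dot\beta}{a_i^*}|\le|\ip{\nabla m_i}u|+b_0\|\dot UX_i\|$, so $\sum_i\|A_iu\|^2\le(1+2b_0^2)S+2u^\top\F_0u$.
\end{proof}

\subsection{Effective dimension and accuracy of DNN training}

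Proposition~\ref{Pseries} and Section~\ref{Sgen} together give our main result.

\begin{theorem}\label{TDNN}
Consider a network \eqref{net} of any depth and width. Assume $(\sigma)$, $(\varepsilon)$, and $(\F)$ with the maps \eqref{Ai} and some $K\ge12\alpha B^2$. If $\pe+\log(4P)+\xx\le c_1N$, then all conclusions of Theorems~\ref{Tconc} and~\ref{Tmain} and of Corollary~\ref{Crisk} hold. In particular, the Fisher and Wilks remainders \eqref{fisher} and \eqref{wilks} are governed by
\[
\err\le K\sqrt{\pe(1+\ploc)/N}.
\]
\end{theorem}

Since $\operatorname{rank}A_i\le M+M^2$, the value $\ploc$ is bounded for every design if the number of neurons is fixed, whatever the input dimension.

\begin{remark}\label{Rsource}
Take $\mathcal S=I$ in \cite[Section 4.4]{Sp} and impose the structural equations exactly. The objective there becomes \eqref{L} with extra penalties proportional to $\sum_i\|a_i(\theta)\|^2$ and $\sum_im_i(\theta)^2$. Our proofs allow any extra deterministic term $\sum_if_i(A_i(\theta-\theta^*))$ whose third and fourth derivatives are bounded for $\|v\|\le1/(2K)$. It is absorbed in the functions $\chi_i$ of \eqref{decomp}, and the constants then depend on this bound. Both penalties have this form for one softplus layer with bounded $m_i(\theta^*)$. Our $N$ plays the role of $N_0$ and $N_1$ in \cite{Sp}, and it also accounts for the leverage of the output layer.
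\end{remark}

\subsection{Global maximizer under weight decay}

Suppose that every directed path between neurons has at most $D$ edges. Let $\mathcal G$ be a finite group of isometries of the parameter space which fix $\theta_0$ and leave every $m_i$ unchanged. Examples are the trivial group and, for $\theta_0=0$, the permutations of neurons within fully connected layers.

\begin{theorem}\label{Tglobal}
Assume $(\sigma)$, and let the errors be independent and sub-Gaussian with parameters $\nu_i$. For some $K_0\ge1$ and $\bar a\ge1$, let
\[
\nu_i\le K_0,\qquad\|W_0\|\le K_0,\qquad|\E Y_i-m_i(\theta_0)|\le K_0,\qquad\|X_i\|^2+\|a_i(\theta_0)\|^2\le\bar a^2 .
\]
Take $G^\top G=\lambda n\bar a^2I$ with $0<\lambda\le1$. Suppose that for some $\mu>0$ and all $\theta$,
\begin{equation}\label{growth}
\E L(\theta^*)-\E L(\theta)\ge\frac{\mu n\bar a^2}{2}\min_{g\in\mathcal G}\|g\theta-\theta^*\|^2 .
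\end{equation}
There are $c,C>0$ depending only on $(D,\alpha,K_0,\lambda,\mu)$ with the following property. If $\log(4P)\le cn$, then Theorem~\ref{TDNN} applies with $K\le C$, $\xx=cn$, and $\err\le C/\sqrt n$. With probability at least $1-3e^{-cn}$, the global maximizers of $L$ are exactly the points $g\tilde\theta$, $g\in\mathcal G$.

Condition \eqref{growth} holds with $\mu=\lambda/8$ at a global maximizer $\theta^*$ of $\E L$ whenever $n^{-1}\sum_i\{\E Y_i-m_i(\theta_0)\}^2\le(c'\lambda)^2$, where $c'>0$ depends only on $(D,\alpha,K_0)$.
\end{theorem}

The proof is given in Section~\ref{Aglobal}. It does not give polynomial constants. The last statement covers fine-tuning of a network that is already close to the regression function, at any fixed noise level.

\subsection{Sharpness}

Consider one softplus neuron $m_i(\theta)=\log(1+e^{X_i^\top\theta})$, $\theta\in\R^d$, with no penalty. Let $Y_i=m_i(0)+\varepsilon_i$ with standard normal errors, and let $n=4Nd$. In design (a), each basis vector $e_j$ is used $4N$ times. In design (b), each of $\pm e_j$ is used $2N$ times. In both cases
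\[
\theta^*=0,\qquad\F=NI,\qquad\sum_iA_i^\top A_i=4\F,\qquad\pe=d,\qquad\ploc=1,\qquad\err^2=5\pe/N,
\]
and $K$ is an absolute constant.

\begin{proposition}\label{Psharp}
Let $\pe,N\to\infty$ with $\pe=O(N)$, and let $\hat\theta$ be the global maximizer of $L$. For design (a) and $w=d^{-1/2}(1,\dots,1)$,
\[
\ip w{\F^{1/2}\hat\theta-\xi}=-\{1/4+o_P(1)\}\sqrt{\pe/N}.
\]
For design (b), with an asymptotically standard normal $Z$,
\[
2L(\hat\theta)-2L(0)-\|\xi\|^2=Z\sqrt{\frac{3\pe}{4N}}+\frac{\pe}{16N}.
\]
\end{proposition}

So the orders in \eqref{fisher} and \eqref{wilks} are attained, and the normal approximation of Corollary~\ref{Crisk} fails unless $\pe/N\to0$. The next result shows that the effective dimension alone cannot ensure concentration.

\begin{proposition}\label{Pwidth}
For every $n$, there is a fully connected network with one hidden sine layer which satisfies $(\sigma)$, $(\varepsilon)$, $(\F)$ with $\alpha=B=1$, $K=12$, $N=n/4$, $\pe=0$, and $\log P\le8N$, and which has the following property. For every $c\in(0,1]$ and every realization of the noise, each maximizer $\hat\theta$ of $L$ over $\{\|\F^{1/2}(\theta-\theta^*)\|\le c\sqrt N\}$ satisfies $\|\F^{1/2}(\hat\theta-\theta^*)\|\ge c\sqrt N/3$.
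\end{proposition}

Both propositions are proved in Section~\ref{Asharp}.

\appendix

\section{Taylor series of a network}\label{Aseries}

\subsection{A calculus for split norms}

Write $v=(v_0,Z)\in\mathcal E=\R^M\times\R^{M\times M}$. For a homogeneous polynomial $f\colon\mathcal E\to\R^M$ of degree $k\ge1$, let $\tn f$ be the minimum of $\sum_{j=0}^{k-1}\|\Phi_j\|$ over all representations
\[
\ip w{f(v)}=\sum_{j=0}^{k-1}\ip{w\otimes v^{\otimes j}}{\Phi_jv^{\otimes(k-j)}},\qquad w\in\R^M .
\]
Then $\|f(v)\|\le\tn f\,\|v\|^k$ and $\tn{v_0}\le1$. The entrywise product is denoted by $\circ$.

\begin{lemma}\label{Lcalc}
For such polynomials $f,f'$, a fixed matrix $J$, and a fixed vector $b$,
\begin{gather*}
\tn{Jf}\le\|J\|\,\tn f,\qquad\tn{f\circ f'}\le\tn f\,\tn{f'},\qquad\tn{Zf}\le\tn f,\\
[\ip b{Zf}]\le\|b\|\,\tn f,\qquad[\ip f{f'}]\le\tn f\,\tn{f'}.
\end{gather*}
\end{lemma}

\begin{proof}
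By the triangle inequality, it suffices to treat single terms
\[
\ip wf=\ip{w\otimes y}{\Phi x},\qquad\ip w{f'}=\ip{w\otimes y'}{\Phi'x'},
\]
where $x,y,x',y'$ are tensor powers of $v$, and $x,x'$ have positive degree. The first bound follows by replacing $\Phi$ with $(J\otimes I)\Phi$.

Let $\iota$ be the isometry $e_j\mapsto e_j\otimes e_j$, and let $\Pi$ denote a suitable permutation of tensor factors. Then
\[
\ip w{f\circ f'}=\ip{\iota w\otimes y\otimes y'}{\Pi(\Phi\otimes\Phi')(x\otimes x')},
\]
which gives the second bound.

Let $Z_j$ be the rows of $Z$. The map $E\colon v\mapsto\sum_je_j\otimes Z_j$ is a contraction, and
\[
\ip w{Zf}=\sum_jw_j\ip{Z_j\otimes y}{\Phi x}=\ip{w\otimes x}{(I_M\otimes\Phi^\top)(E\otimes I)(v\otimes y)}.
\]
This gives the third bound. Both $x$ and $v\otimes y$ have positive degree, so $w=b$ gives the fourth.

Finally, if $\Pi$ exchanges the spaces of $y$ and $y'$, then
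\[
\ip f{f'}=\ip{\Phi x\otimes y'}{\Pi(\Phi'x'\otimes y)}=\ip{x\otimes y'}{(\Phi\otimes I)^\top\Pi(\Phi'\otimes I)(x'\otimes y)}.
\]
Both $x\otimes y'$ and $x'\otimes y$ have positive degree, and the last bound follows.
\end{proof}

Multiplication by a weight perturbation $Z$ exchanges the two sides of the matrix. This is why no factor depending on $M$ appears.

\subsection{Proof of Proposition~\ref{Pseries}}

Fix $i$ and drop it from the notation. Put $v=(v_0,Z)=A_iu$, $\delta=h-h^*$, and $\varsigma_l=\sigma^{(l)}(h^*)/l!$, so that $\|\varsigma_l\|_\infty\le\alpha^{l-1}$. If $\|\delta\|_\infty<1/\alpha$, Taylor's formula and $(\sigma)$ give $a-a^*=\eta$, where
\[
\eta=\Gamma\delta+\varrho,\qquad\varrho=\sum_{l\ge2}\varsigma_l\circ\delta^{\circ l}.
\]
Equation \eqref{net} then reads $\delta=v_0+W^*\eta+Z\eta$, that is,
\begin{equation}\label{fixed}
\delta=Jv_0+JZ\eta+JW^*\varrho .
\end{equation}
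Solve \eqref{fixed} by a formal series $\delta=\sum_{k\ge1}\delta_k(v)$ of homogeneous polynomials. We get $\delta_1=Jv_0$, and $\delta_{k+1}$ is the part of degree $k+1$ of the right-hand side evaluated at $\delta^{(k)}=\delta_1+\dots+\delta_k$.

Put $s=1/K_1$, and write $\tn f_s=\sum_k\tn{f_k}s^k$ for a series $f=\sum_kf_k$. We claim that $\tn{\delta^{(k)}}_s\le2Bs$ for all $k$. This is clear for $k=1$. Suppose that it holds for $k$. Since $2\alpha Bs\le1/2$, Lemma~\ref{Lcalc} shows that the series $\eta,\varrho$ built from $\delta^{(k)}$ satisfy
\begin{equation}\label{etarho}
\tn\eta_s\le\sum_{l\ge1}\alpha^{l-1}(2Bs)^l\le4Bs,\qquad\tn\varrho_s\le\sum_{l\ge2}\alpha^{l-1}(2Bs)^l\le8\alpha B^2s^2 .
\end{equation}
Hence $\tn{\delta^{(k+1)}}_s\le Bs(1+4Bs+8\alpha B^2s)\le2Bs$, as claimed.

The series $\delta$ therefore converges absolutely for $\|v\|\le s$, satisfies $\|\delta\|\le2Bs<1/\alpha$, and solves \eqref{fixed}. The triangular system \eqref{net} has only one solution, so the series equals $h-h^*$.

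Put $b=J^\top e_M$ and $b'=(JW^*)^\top e_M$. Both have norm at most $B$. The last coordinate of \eqref{fixed} is
\[
m_i(\theta^*+u)-m_i(\theta^*)=\ip b{v_0}+\ip b{Z\eta}+\sum_{l\ge2}\ip{b'\circ\varsigma_l\circ\delta}{\delta^{\circ(l-1)}}.
\]
The first term is $\varphi_{i,1}$. The last two bounds of Lemma~\ref{Lcalc} and \eqref{etarho} give
\[
\sum_{k\ge2}[\varphi_{i,k}]s^k\le4B^2s^2+8\alpha B^3s^2\le Bs\le1 .
\]
Thus $[\varphi_{i,k}]\le K_1^k$. \qed

\section{Tools and proofs}\label{Aproofs}

We use three known facts.
\begin{enumerate}
\item[(F1)] A symmetric $k$-linear form $T$ on a Euclidean space has norm $\sup_{\|u\|\le1}|T(u,\dots,u)|$; see \cite{Banach}.
\item[(F2)] Under $(\varepsilon)$, for fixed vectors $w_i$ and $S=\sum_i\nu_i^2w_iw_i^\top$, it holds $\|\sum_i\varepsilon_iw_i\|^2\le\tr S+2\sqrt{\xx\tr S^2}+2\xx\|S\|$ with probability at least $1-e^{-\xx}$; see \cite{HKZ}.
\item[(F3)] Let $\Psi_i$ be fixed $d_1\times d_2$ matrices, and let $\sum_i\nu_i^2\Psi_i^\top\Psi_i$ and $\sum_i\nu_i^2\Psi_i\Psi_i^\top$ have norm at most $\omega^2$. Then $\Prob(\|\sum_i\varepsilon_i\Psi_i\|>\omega t)\le(d_1+d_2)e^{-t^2/2}$. This is the bound of \cite[Section 4]{Tropp}. Its proof uses only $\E e^{\varepsilon_iH}\le e^{\nu_i^2H^2/2}$ for symmetric $H$, which follows from $(\varepsilon)$ by diagonalizing $H$.
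\end{enumerate}

In Sections~\ref{Anoise}--\ref{Awilks} we change coordinates so that $\F=I$. Then $A_i=\bar A_i$, $\|A_i\|^2\le1/N$, and $(\F)$ gives, for any $w_i\in\mathcal E$,
\begin{equation}\label{frame}
\Bigl\|\sum_iA_i^\top w_i\Bigr\|^2\le K^2\sum_i\|w_i\|^2 .
\end{equation}
We take $c_1\le1$, so \eqref{crit} implies $N\ge1$.

\subsection{Stochastic term}\label{Anoise}

\begin{lemma}\label{Lnoise}
Let $T_k(u)=\sum_i\varepsilon_i\varphi_{i,k}(A_iu)$. With probability at least $1-e^{-\xx}$, for all $k\ge2$,
\[
\sup_{\|u\|\le1}|T_k(u)|\le\sqrt2\,k^{3/2}K^{k+2}\,\ell\,N^{-(k-1)/2}.
\]
\end{lemma}

\begin{proof}
Take an optimal representation \eqref{split} of $\varphi_{i,k}$, with maps $\Phi_{i,k,j}$. Then
\[
T_k(u)=\sum_{j=1}^{k-1}\Bigl\langle u^{\otimes j},\sum_i\varepsilon_i\Psi_{i,k,j}\,u^{\otimes(k-j)}\Bigr\rangle,\qquad\Psi_{i,k,j}=(A_i^{\otimes j})^\top\Phi_{i,k,j}A_i^{\otimes(k-j)}.
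\]
Since $k-j\ge1$,
\[
\Psi_{i,k,j}^\top\Psi_{i,k,j}\le K^{2k}N^{-j}(A_i^\top A_i)^{\otimes(k-j)}\le K^{2k}N^{-(k-1)}(A_i^\top A_i)\otimes I .
\]
Since $j\ge1$, the same bound holds for $\Psi_{i,k,j}\Psi_{i,k,j}^\top$. So (F3) applies with $\omega=K^{k+2}N^{-(k-1)/2}$ and $d_1+d_2\le2P^{k-1}$. Choose $t^2=2(k-1)\ell^2$. The total failure probability over all $(k,j)$ is at most $2e^{-\xx}\sum_{k\ge2}(k-1)4^{-(k-1)}<e^{-\xx}$.
\end{proof}

Let $\Omega(\xx)$ be the set on which this lemma holds and $\|\xi\|\le z$. By (F2) and \eqref{basic}, its probability is at least $1-2e^{-\xx}$.

\subsection{Local concavity. Proof of Theorem~\ref{Tconc}}

Put $s=1/(2K)$, $\varphi_i=\sum_{k\ge1}\varphi_{i,k}$, and $\psi_i=\varphi_i-\varphi_{i,1}$. Let $\chi_i$ be the function $r_i\varphi_i-\varphi_i^2/2$ minus its Taylor polynomial of order two at zero. By $(m)$ and (F1), the derivatives of $\psi_i$ and $\chi_i$ up to order four are bounded by $C$ on $\|v\|\le s$. At zero, $\psi_i$ and $\nabla\psi_i$ vanish, and so do $\chi_i$, $\nabla\chi_i$, and $\nabla^2\chi_i$.

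The penalty is quadratic, $\nabla\E L(\theta^*)=0$, and $\F=I$. Therefore, for $\|u\|\le s\sqrt N$,
\begin{equation}\label{decomp}
\begin{aligned}
\Lambda(u)&:=L(\theta^*+u)-L(\theta^*)=\ip\xi u-\tfrac12\|u\|^2+\Rem(u),\\
\Rem(u)&=\sum_i\varepsilon_i\psi_i(A_iu)+\sum_i\chi_i(A_iu).
\end{aligned}
\end{equation}
The first sum in $\Rem$ is $\sum_{k\ge2}T_k(u)$. On $\Omega(\xx)$, Lemma~\ref{Lnoise} and (F1) bound the norm of its Hessian by
\[
\sqrt2K^4\ell N^{-1/2}\sum_{k\ge2}k^{7/2}2^{-(k-2)}.
\]
For the second sum, use $\|\nabla^2\chi_i(A_iu)\|\le C\|u\|/\sqrt N$ and $(\F)$. Together,
\begin{equation}\label{hess}
\|\nabla^2\Rem(u)\|\le C(\ell+\|u\|)/\sqrt N,\qquad\Rem(0)=0,\qquad\nabla\Rem(0)=0 .
\end{equation}
Choose $c_0\le s$ and then $c_1$ so that, under \eqref{crit}, this bound is at most $1/2$ on $\|u\|\le c_0\sqrt N$, and $2z<c_0\sqrt N$. Then $I/2\le-\nabla^2\Lambda\le3I/2$ on this ball.

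The maximizer $\tilde u$ over the ball satisfies $0\le\ip{\nabla\Lambda(\tilde u)}{\tilde u}\le\ip\xi{\tilde u}-\|\tilde u\|^2/2$. Hence $\|\tilde u\|\le2\|\xi\|$, so $\tilde u$ is interior and is the unique stationary point. Since $\nabla\Lambda(\xi)=\nabla\Rem(\xi)$, strong concavity gives $0\le\Lambda(\tilde u)-\Lambda(\xi)\le\|\nabla\Rem(\xi)\|^2$ and
\begin{equation}\label{reduce}
\|\tilde u-\xi\|\le2\|\nabla\Rem(\xi)\|,\qquad\bigl|\Lambda(\tilde u)-\tfrac12\|\xi\|^2\bigr|\le|\Rem(\xi)|+\|\nabla\Rem(\xi)\|^2 .
\end{equation}
Integrating \eqref{hess} along the segment from $0$ to $\xi$ completes the proof. \qed

\subsection{A leave-one-out bound. Proof of \eqref{fisher}}

Put
\[
\gamma_{ij}=A_i\gamma_j,\qquad y_i=A_i\xi=\sum_j\varepsilon_j\gamma_{ij},\qquad y_i'=y_i-\varepsilon_i\gamma_{ii}.
\]
By \eqref{dims} and \eqref{basic},
\begin{equation}\label{gam}
\sum_j\nu_j^2\|\gamma_{ij}\|^2=v_i,\qquad\sum_i\nu_i^2\|\gamma_{ii}\|^2\le\pe/N,\qquad\|\gamma_{ij}\|\le K/N .
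\end{equation}
Condition $(\varepsilon)$ gives $\E\varepsilon_j^2\le\nu_j^2$ and $\E|\varepsilon_j|^k\le C\nu_j^k$ for $k\le6$. Hence any partial sum $y$ of the terms of $y_i$ satisfies $\E\|y\|^2\le v_i$ and $\E\|y\|^4\le Cv_i^2$.

\begin{lemma}\label{Lloo}
Let $g_i$ map $\mathcal E$ to a Euclidean space, with $g_i(0)=0$ and $\|g_i(y)-g_i(y')\|\le(\lambda_0+\lambda_1\|y\|+\lambda_1\|y'\|)\|y-y'\|$. Then
\[
\E\Bigl\|\sum_i\varepsilon_ig_i(y_i')\Bigr\|^2\le C\sum_i(\lambda_0^2v_i+\lambda_1^2v_i^2).
\]
\end{lemma}

\begin{proof}
Put $Z_i=g_i(y_i')$ and, for $j\ne i$, $Z_i^j=g_i(y_i'-\varepsilon_j\gamma_{ij})$. Then $Z_i$ does not depend on $\varepsilon_i$, and $Z_i^j$ depends on neither $\varepsilon_i$ nor $\varepsilon_j$. The diagonal terms satisfy $\E\varepsilon_i^2\|Z_i\|^2\le C(\lambda_0^2v_i+\lambda_1^2v_i^2)$. For $i\ne j$, centering and independence give
\begin{align*}
\E\,\varepsilon_i\varepsilon_j\ip{Z_i}{Z_j}&=\E\,\varepsilon_i\varepsilon_j\ip{Z_i-Z_i^j}{Z_j-Z_j^i}\\
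&\le\tfrac12K^2\bigl(\E\|Z_i-Z_i^j\|^2+\E\|Z_j-Z_j^i\|^2\bigr).
\end{align*}
The vector $y''=y_i'-\varepsilon_j\gamma_{ij}$ is independent of $\varepsilon_j$, and
\[
\|Z_i-Z_i^j\|\le\bigl(\lambda_0+2\lambda_1\|y''\|+\lambda_1\|\varepsilon_j\gamma_{ij}\|\bigr)\|\varepsilon_j\gamma_{ij}\| .
\]
Hence $\E\|Z_i-Z_i^j\|^2\le C\nu_j^2\|\gamma_{ij}\|^2(\lambda_0^2+\lambda_1^2v_i)$. Sum over $j$ and $i$ using \eqref{gam}.
\end{proof}

Let $\pi$ be the metric projection onto the ball $\|v\|\le s$. It is $1$-Lipschitz, and $\pi y_i=y_i$ on $\Omega(\xx)$. On this set,
\[
\nabla\Rem(\xi)=\sum_i\varepsilon_iA_i^\top\nabla\psi_i(\pi y_i')+\sum_i\varepsilon_iA_i^\top\{\nabla\psi_i(\pi y_i)-\nabla\psi_i(\pi y_i')\}+\sum_iA_i^\top\nabla\chi_i(y_i).
\]
Apply Lemma~\ref{Lloo} to the first sum with $\lambda_0=C/\sqrt N$ and $\lambda_1=0$. Its second moment is at most $C\sum_iv_i/N\le C\pe/N$. By \eqref{frame}, the squared norms of the other two sums are at most $C\sum_i\varepsilon_i^4\|\gamma_{ii}\|^2$ and $C\sum_i\|y_i\|^4$. These have expectations at most $C\pe/N$ and $C\sum_iv_i^2$. Therefore
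\begin{equation}\label{grad}
\E\{\|\nabla\Rem(\xi)\|^2\Ind_{\Omega(\xx)}\}\le C\err^2,
\end{equation}
and \eqref{fisher} follows from \eqref{reduce}. \qed

\subsection{Proof of \eqref{wilks}}\label{Awilks}

By \eqref{reduce} and \eqref{grad}, it suffices to bound $\E\{|\Rem(\xi)|\Ind_{\Omega(\xx)}\}$. Put $\bar\psi_i(y)=\psi_i(\pi y)$. On $\Omega(\xx)$, we have $\Rem(\xi)=S_1+S_2+S_3$, where
\[
S_1=\sum_i\varepsilon_i\bar\psi_i(y_i'),\qquad S_2=\sum_i\varepsilon_i\{\bar\psi_i(y_i)-\bar\psi_i(y_i')\},\qquad S_3=\sum_i\chi_i(y_i).
\]

\emph{The sum $S_1$.} Lemma~\ref{Lloo} with $\lambda_0=0$ and $\lambda_1=C$ gives $\E S_1^2\le C\err^2$.

\emph{The sum $S_2$.} Let $H_i=\nabla^2\psi_i(0)$ and $\omega_i(y)=\bar\psi_i(y)-\ip{H_iy}y/2$. This function is continuous. For $\|y\|<s$, Taylor's formula gives $\|\nabla\omega_i(y)\|\le C\|y\|^2$. The same holds for $\|y\|>s$, because there $\|\nabla\omega_i(y)\|\le C(1+\|y\|)$. Thus
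\[
|\omega_i(y)-\omega_i(y')|\le C(\|y\|+\|y'\|)^2\|y-y'\| .
\]
With $w=\sum_i\varepsilon_i^2A_i^\top H_i\gamma_{ii}$, it follows that
\[
|S_2-\ip w\xi|\le C\sum_i\bigl\{|\varepsilon_i|^3\|\gamma_{ii}\|^2+\varepsilon_i^2\|\gamma_{ii}\|\|y_i'\|^2+\varepsilon_i^4\|\gamma_{ii}\|^3\bigr\}.
\]
By \eqref{gam} and the Cauchy--Schwarz inequality, the right-hand side has expectation at most $C\pe/N+C(\pe/N)^{1/2}(\sum_iv_i^2)^{1/2}\le C\err^2$.

By \eqref{frame}, $\|\E w\|^2\le C\pe/N$, so $\E\ip{\E w}\xi^2\le\|\Sigma\|\|\E w\|^2\le C\err^2$. By independence, $\E\|w-\E w\|^2\le C\pe/N^2$, so $\E|\ip{w-\E w}\xi|\le C\pe/N$. Hence $\E|S_2|\le C(\err+\err^2)$.

\emph{The sum $S_3$.} Let $\tau_i=\nabla^3\chi_i(0)/6$ and $\Xi=\sum_i\tau_i(y_i,y_i,y_i)$. On $\Omega(\xx)$, it holds $|S_3-\Xi|\le C\sum_i\|y_i\|^4$, and the latter has expectation at most $C\err^2$. Write $\Xi=\sum_{j,k,l}t_{jkl}\varepsilon_j\varepsilon_k\varepsilon_l$ with the symmetric coefficients
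\[
t_{jkl}=\ip{w_{jk}}{\gamma_l},\qquad w_{jk}=\sum_iA_i^\top\tau_i(\gamma_{ij},\gamma_{ik},\cdot).
\]
With $s_j^2=\E\varepsilon_j^2$,
\begin{align*}
\Xi={}&\sum_{j,k,l\text{ distinct}}t_{jkl}\varepsilon_j\varepsilon_k\varepsilon_l+3\sum_{j\ne l}t_{jjl}(\varepsilon_j^2-s_j^2)\varepsilon_l+\sum_jt_{jjj}(\varepsilon_j^3-3s_j^2\varepsilon_j-\E\varepsilon_j^3)\\
&+3\Bigl\langle\sum_js_j^2w_{jj},\xi\Bigr\rangle+\sum_jt_{jjj}\E\varepsilon_j^3 .
\end{align*}
In the first line, terms with different index sets are uncorrelated. By \eqref{frame} and \eqref{gam}, the second moment of this line is at most
\[
C\sum_{j,k,l}\nu_j^2\nu_k^2\nu_l^2t_{jkl}^2\le C\|\Sigma\|\sum_{j,k}\nu_j^2\nu_k^2\sum_i\|\gamma_{ij}\|^2\|\gamma_{ik}\|^2\le C\sum_iv_i^2 .
\]
Again by \eqref{frame}, $\|\sum_js_j^2w_{jj}\|^2\le C\sum_iv_i^2$. So the term linear in $\xi$ has second moment at most $C\err^2$. The constant term is at most $C\sum_{i,j}\nu_j^3\|\gamma_{ij}\|^3\le C\pe/N$ in absolute value. Thus $\E|\Xi|\le C(\err+\err^2)$, which completes the proof. \qed

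\subsection{Proof of Theorem~\ref{Tglobal}}\label{Aglobal}

We return to the original coordinates. Here $C$ depends on $(D,\alpha,K_0,\lambda,\mu)$ but not on $c$.

\emph{Bounds on a ball.} Let $\mathcal B_R=\{\theta\colon\bar a\|\theta-\theta_0\|\le R\}$. On this ball, $\|W\|\le K_0+R$. If $\Gamma$ is diagonal with $\|\Gamma\|\le1$, then $(W\Gamma)^{D+1}=0$, so $\|(I-W\Gamma)^{-1}\|\le\sum_{k\le D}(K_0+R)^k$. Taking for $\Gamma$ the difference quotients of $\sigma$, we get
\[
h_i(\theta)-h_i(\theta_0)=(I-W\Gamma)^{-1}\{(U-U_0)X_i+(W-W_0)a_i(\theta_0)\}.
\]
Hence $\|h_i(\theta)-h_i(\theta_0)\|$, $B$, and $\|A_i\|/\bar a$ are bounded on $\mathcal B_R$ in terms of $(D,K_0,R)$. So Proposition~\ref{Pseries} applies uniformly on $\mathcal B_R$.

Take $R=4K_0/\sqrt\lambda$. Since $\E L(\theta^*)\ge\E L(\theta_0)$, we have $\theta^*\in\mathcal B_R$. By (F2), $\sum_i\varepsilon_i^2\le5K_0^2n$ with probability at least $1-e^{-n}$. On this set, comparison with $L(\theta_0)$ shows that every global maximizer of $L$ lies in $\mathcal B_R$.

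Near $\theta^*$, the minimum in \eqref{growth} equals $\|\theta-\theta^*\|^2$. This gives the lower bound in
\[
\mu n\bar a^2I\le\F\le Cn\bar a^2I,
\]
and the upper bound follows from the bounds on $\mathcal B_R$. Thus $(\varepsilon)$, $(m)$, $(\F)$ hold with $K\le C$ and $N=n/C$. By \eqref{basic} and Lemma~\ref{Lloc}, $\pe\le C$ and $\err\le C/\sqrt n$. The assumption $\log(4P)\le cn$ implies $cn\ge1$, so \eqref{crit} holds with $\xx=cn$ if $c$ is small. Moreover, $z+\ell\le C\sqrt{cn}$, and $\Theta^\circ$ contains the ball $\bar a\|\theta-\theta^*\|\le1/C$.

\emph{Propagation of smallness.} We work on the set where $\Omega(\xx)$ and the bound on $\sum_i\varepsilon_i^2$ both hold. For $\theta\in\mathcal B_R$ and $u=\theta-\theta^*$, put
\[
f(t)=\frac1n\sum_i\varepsilon_i\{m_i(\theta^*+tu)-m_i(\theta^*)\}.
\]
Apply Proposition~\ref{Pseries} at each point of the segment from $\theta^*$ to $\theta$. It shows that $f$ extends holomorphically to the closed $\rho$-neighborhood of $[0,1]$ and is bounded by $C$ there, with $\rho=1/C$.

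We have $\|\F^{1/2}u\|\le C\sqrt n$. By $\|\xi\|\le z$ and Lemma~\ref{Lnoise}, the $k$th Taylor coefficient of $f$ at zero is at most $C^k(z+\ell)/\sqrt n$ in absolute value. After decreasing $\rho$, we get $|f(t)|\le C\sqrt c$ for $|t|\le\rho$.

Now apply Hadamard's three circles theorem with radii $\rho/4$, $\rho/2$, $\rho$ successively at the centers $0,\rho/4,2\rho/4,\dots$ in $[0,1]$. Each step replaces the current bound by its geometric mean with $C$. Hence $|f(1)|\le Cc^{\vartheta}$ with $\vartheta=2^{-1-\lceil4/\rho\rceil}$, uniformly in $\theta\in\mathcal B_R$.

Let $\theta$ be a global maximizer of $L$. As $L$ is $\mathcal G$-invariant, we may take the point of its orbit closest to $\theta^*$. By \eqref{growth},
\[
0\le L(\theta)-L(\theta^*)\le n\bigl(Cc^\vartheta-\mu\bar a^2\|u\|^2/2\bigr).
\]
For small $c$ this forces $\theta\in\Theta^\circ$, and so $\theta=\tilde\theta$.

\emph{The growth condition.} Put $b^2=n^{-1}\sum_i\{\E Y_i-m_i(\theta_0)\}^2$, and let $b\le c'\lambda$ with $c'\le1/2$. Comparison with $\theta_0$ gives $\theta^*\in\mathcal B_1$ and $\sum_ir_i^2\le nb^2$. On $\mathcal B_1$, it holds $\|\nabla^2m_i\|\le C'\bar a^2$ with $C'=C'(D,\alpha,K_0)$. For $\theta=\theta^*+u\in\mathcal B_1$, stationarity of $\theta^*$ gives
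\begin{align*}
\E L(\theta^*)-\E L(\theta)&\ge\tfrac12\lambda n\bar a^2\|u\|^2-\sum_ir_i\{m_i(\theta)-m_i(\theta^*)-\ip{\nabla m_i(\theta^*)}u\}\\
&\ge\tfrac12(\lambda-C'b)\,n\bar a^2\|u\|^2 .
\end{align*}
For $\theta\notin\mathcal B_1$, we have $\|u\|\le2\|\theta-\theta_0\|$ and
\[
\E L(\theta^*)-\E L(\theta)\ge\E L(\theta_0)-\E L(\theta)\ge\tfrac12\lambda n\bar a^2\|\theta-\theta_0\|^2-\tfrac12nb^2\ge\lambda n\bar a^2\|u\|^2/16 .
\]
It remains to take $c'\le1/(2C')$. \qed

\subsection{Proofs of Propositions~\ref{Psharp} and~\ref{Pwidth}}\label{Asharp}

\begin{proof}[Proof of Proposition~\ref{Psharp}]
The objective separates over the coordinates of $\theta$.

For design (a), let $\bar\varepsilon_j$ be the mean error in group $j$, so that $\xi_j=2\sqrt N\bar\varepsilon_j$. We have $\max_j|\bar\varepsilon_j|\to0$ in probability. Hence, with probability tending to one,
\[
\hat\theta_j=\log(2e^{\bar\varepsilon_j}-1)=2\bar\varepsilon_j-\bar\varepsilon_j^2+O(|\bar\varepsilon_j|^3).
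\]
Thus $\sqrt N\hat\theta_j-\xi_j=-\{1+o_P(1)\}\xi_j^2/(4\sqrt N)$ uniformly in $j$. Sum over $j$ and use $\|\xi\|^2/d\to1$.

For design (b), use $\sigma(\pm t)-\sigma(0)=\pm t/2+\log\cosh(t/2)$. With $u=\sqrt N\theta_j$, group $j$ contributes to $2L(\theta)-2L(0)$ the term
\[
\xi_j^2+\eta_j^2-(u-\xi_j)^2-\{\kappa(u)-\eta_j\}^2,\qquad\kappa(u)=2\sqrt N\log\cosh\frac{u}{2\sqrt N},
\]
where all $\xi_j,\eta_j$ are independent standard normal. With probability tending to one, they are all at most $\log N$ in absolute value. Comparison with $u=0$ then shows that the maximizer satisfies $|u|\le3\log N$.

Let $\tilde O$ hide powers of $\log N$. In this range, $\kappa(u)=u^2/(4\sqrt N)+\tilde O(N^{-3/2})$, and stationarity gives
\[
u-\xi_j=\{\eta_j-\kappa(u)\}\kappa'(u)=\frac{\xi_j\eta_j}{2\sqrt N}+\tilde O(N^{-1}).
\]
The maximal contribution is therefore
\[
\xi_j^2+\frac{\xi_j^2\eta_j}{2\sqrt N}+\frac{4\xi_j^2\eta_j^2-\xi_j^4}{16N}+\tilde O(N^{-3/2}).
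\]
Sum over $j$, and use $\Var(\xi_j^2\eta_j)=3$ and $\E(4\xi_j^2\eta_j^2-\xi_j^4)=1$. The fluctuation of the third term is $O_P(\sqrt d/N)$, and the total error is $\tilde O(dN^{-3/2})$. Both are $o(\sqrt{d/N})$, so the central limit theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pwidth}]
The construction uses one neuron for each sign pattern, in the spirit of the shattering examples of \cite{MS}. Let $X_i=(1,e_i)\in\R^{n+1}$, and let $Y_i=\varepsilon_i$ be independent random signs. Index the hidden neurons by $s\in\{\pm1\}^n$. Then $P=2^n(n+2)$ and $\log P\le2n$.

At $\theta_0$, all output weights are zero, and neuron $s$ has the input weights
\[
\bigl(0,\ \pi(1-s_1)/2,\ \dots,\ \pi(1-s_n)/2\bigr).
\]
On the input $X_i$, this neuron has activation $0$ and slope $s_i$. Take $G^\top G=(n/2)I$. Then $m_i(\theta_0)=0$ and $\nabla m_i(\theta_0)=0$. Hence $\theta^*=\theta_0$, $\F=(n/2)I$, $\pe=0$, and $B=1$. Also $\|A_iu\|^2\le2\|u\|^2$, so $(\F)$ holds and one can take $N=n/4$.

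Add $t=c/2$ to the bias and to the output weight of the neuron $s=(\varepsilon_1,\dots,\varepsilon_n)$. This direction has $\|\F^{1/2}u\|=c\sqrt N$ and gives $m_i=\varepsilon_it\sin t$. Since $t\le1/2$,
\[
L(\theta^*+u)-L(\theta^*)=n\bigl(t\sin t-\tfrac12t^2\sin^2t-\tfrac12t^2\bigr)\ge nt^2/4 .
\]
For an arbitrary $u$, we have $|m_i(\theta^*+u)|\le\|\dot\beta\|\|\dot UX_i\|\le\|u\|^2$. Hence $L(\theta^*+u)-L(\theta^*)\le n\|u\|^2=2\|\F^{1/2}u\|^2$. Every maximizer over the ball thus satisfies $\|\F^{1/2}u\|^2\ge nt^2/8=c^2N/8$.
\end{proof}

\end{document}
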